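# The Latent Convex Dimension of Statistical Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for a non-convex loss becomes tractable when the loss is convex in some latent coordinates, but existing theory takes those coordinates as given. We determine how many are needed. A convex representation of a $d$-dimensional M-estimator is a loss on $\mathbb R^m$, convex for every observation, whose minimizer determines that estimator exactly. Near any law with a unique nondegenerate risk minimizer, $m=d(d+3)/2$ suffices, and there is a likelihood for which no smaller $m$ does. An entire $p$-parameter model costs at most $2p+1$ further coordinates. For nonparametric models closed under mixtures, with condition number $\kappa$, we show that $O(d^{10}\log^5\kappa)$ coordinates suffice and that $\Omega(\log\kappa/\log\log\kappa)$ can be necessary. Without closure under mixtures the answer is $\kappa^{\Theta(d)}$. Our representations are smooth and strongly convex. Averaged stochastic gradient descent on them is asymptotically normal on mixing streams from every starting point, even when the original risk has spurious local minima.

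## 1. Introduction

Convex losses have a special place in statistical inference. Their minimizers have a simple asymptotic theory [13], and stochastic gradient methods find them from a stream of data [12, 14]. Many estimators in use, including those for mixtures and neural networks, minimize non-convex losses instead.

Latent, or hidden, convexity links the two settings [6, 17]. Chauhan, Vlatakis-Gkaragkounis and Jordan [2] develop inference on correlated streams for risks $\ell=f\circ\chi$, where $f$ is strongly convex and $\chi$ is a known latent map. Their theory begins once such a map is supplied. To find out how much of statistics this approach can reach, we ask:

*How many latent coordinates does it take to turn an arbitrary smooth estimator into a convex one, without changing the estimate?*

Prior work gives partial answers. Boumal et al. [1] put a smooth Polyak–Łojasiewicz function in least-squares form. Their change of variables depends on the function, and hence on the unknown law. Cui and Xu [4] find a locally convex formulation of low-rank matrix estimation.

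In property elicitation, our quantity is a version of convex elicitation complexity [8, 9]. Finocchiaro and Frongillo [7] show that, under mild conditions, continuous scalar elicitable properties of finitely many outcomes have convex losses. The general lower bounds [8, 15] look for affine subspaces inside level sets. In our setting the level sets are cut out by $d$ score equations, so those bounds stop at $d$.

**Our Results & Techniques.** We bound the worst-case latent dimension from both sides. Write $d_*=d(d+3)/2$.

| Model | Lower bound | Upper bound |
|---|---|---|
| Neighborhood of one law | $d_*$ | $d_*$ |
| $p$-parameter family | $d_*$ | $d_*+2p+1$ |
| Closed under mixtures | $c\log\kappa/\log\log\kappa$ | $Cd^{10}\log^5\kappa$ |
| Unrestricted | $(\kappa/C)^{d/3}$ | $(C\kappa)^{3d/2}$ |

The upper bounds rest on three ideas. Estimating the Hessian as an auxiliary parameter makes every sample loss locally convex after a quadratic change of variables. A single convex loss can simulate any continuous adaptive sequence of expectation queries. Finally, closure under mixtures yields a cutting-plane method although the risks are not convex, and an entropy argument makes this method continuous.

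The lower bounds hold for all convex losses, smooth or not, and all ways of decoding the estimate.

## 2. Problem setup and preliminaries

Let $\Theta$ be a compact subset of the closed unit ball of $\mathbb R^d$. For a law $\Pi$ on a measurable space $\Omega$, the target is
$$\theta_\Pi=\arg\min_{\theta\in\Theta}\Big\{\ell_\Pi(\theta)=\int L(\theta;\omega)\,d\Pi(\omega)\Big\}.\tag{ERM}$$
When $\Pi$ is an empirical law, $\theta_\Pi$ is the M-estimator.

**Assumptions (Loss Function).** The loss $L:\mathbb R^d\times\Omega\to\mathbb R$ is measurable in $\omega$ and $C^5$ in $\theta$. Its derivatives of orders $0$ to $5$ are uniformly bounded. It is scaled so that those of orders $1$ to $3$ have operator norm at most $1$.

Only values on $\Theta$ matter, so $L$ may be cut off outside the unit ball. Section 5 treats unbounded data.

**Definition 1 (Regular Law).** *A law $\Pi$ is regular if $\theta_\Pi$ is unique, lies in the interior of $\Theta$, and $\nabla^2\ell_\Pi(\theta_\Pi)$ is nonsingular. It is $\kappa$-regular, for $\kappa\ge2$, if moreover*
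$$\ell_\Pi(\theta)-\ell_\Pi(\theta_\Pi)\ge |\theta-\theta_\Pi|^2/(2\kappa)\quad\text{for all }\theta\in\Theta.$$

These are the usual conditions for asymptotic normality [19]. They allow saddles and spurious local minima.

**Definition 2 (Convex Representation).** *A convex representation of dimension $m$ on a set $\mathcal U$ of regular laws consists of a loss $f:\mathbb R^m\times\Omega\to\mathbb R$, convex for every $\omega$, and a link $\psi:\mathbb R^m\to\mathbb R^d$. For each $\Pi\in\mathcal U$, the risk $f_\Pi=\int f\,d\Pi$ must have a minimizer, and $\psi$ must send every minimizer to $\theta_\Pi$.*

*The representation is strong if $\psi$ reads off the first $d$ coordinates and $f$ is tame, as defined below.*

In [2] the link is the inverse of the latent map. Definition 2 also lets latent coordinates estimate auxiliary features of the law.

**Notation:** A function is *bounded-smooth* if it is $C^3$ and its derivatives of orders $0$ to $3$ are bounded, uniformly in $\omega$. A loss $f$ is *tame* if it is a positive definite quadratic form plus a bounded-smooth function, and $\nabla^2f\succeq\lambda I$ everywhere for some $\lambda>0$.

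Laws carry the weakest topology in which expectations of bounded measurable functions are continuous. The *latent dimension* $\dim(L,\mathcal P)$ is the least dimension of a convex representation on an open set containing $\mathcal P$. Openness ensures that the representation is also exact at the empirical laws of large samples.

## 3. Estimation in latent objectives

Suppose we know a point $c$ close to $\theta_\Pi$. Add a symmetric matrix parameter $M$ and consider
$$L(\theta;\omega)+\tfrac12\|M-\nabla^2L(c;\omega)\|_F^2.\tag{1}$$
The two terms share no parameter, so the estimator of $\theta$ is unchanged. Now pass to the latent coordinates
$$\chi(\theta,M)=(v,Z),\qquad v=\theta-c,\quad Z=M-\tfrac12vv^T.$$
Up to a term free of $(v,Z)$, the loss (1) equals
$$\tfrac12\|Z+\tfrac12vv^T\|_F^2+\langle\nabla L(c;\omega),v\rangle-\langle\nabla^2L(c;\omega),Z\rangle+\varrho(c,v;\omega),\tag{2}$$
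where $\varrho$ is the remainder after the second-order Taylor expansion of $L(c+v;\omega)$ at $c$.

The random, indefinite quadratic term has become linear. The first term of (2) has positive definite Hessian when $Z\succ0$, and it dominates $\varrho$ for small $v$. So (1) is locally latent convex for every observation, using $d_*$ coordinates.

As in Le Cam's one-step method [19], it remains to supply the pilot $c$. Here it must come from the same convex loss.

**Definition 3 (Continuous Scheme).** *A continuous scheme computes vectors*
$$y_k=\int h_k(y_1,\dots,y_{k-1};\omega)\,d\Pi(\omega),\qquad k=1,\dots,K,$$
*and outputs $c(y_1,\dots,y_K)\in\mathbb R^d$. Here $c$ is continuous, and each $h_k$ is a finite sum of products of a continuous function of the $y$'s and a bounded measurable function of $\omega$. The size of the scheme is the total dimension of the $y_k$.*

**Proposition 4.** *There is an absolute constant $c_0\in(0,1/32]$ with the following property. Put $r=c_0/\kappa$, and let $\mathcal P$ consist of $\kappa$-regular laws. Suppose a continuous scheme of size $q$ outputs a point within $r/4$ of $\theta_\Pi$ for all $\Pi\in\mathcal P$. Then $L$ has a strong representation of dimension $q+d_*$ on an open set containing $\mathcal P$.*

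## 4. Main results

**4.1 Latent Dimension** All upper bounds below are attained by strong representations. The constants $c,C>0$ are absolute.

**Theorem 5 (Parametric Models).**

1. *Every regular law satisfies $\dim(L,\{\Pi\})\le d_*$.*
2. *Let $S\subset\mathbb R^p$ be compact, and let $\mathcal P=\{\Pi_s:s\in S\}$ be a family of regular laws that is Lipschitz in total variation. Then $\dim(L,\mathcal P)\le d_*+2p+1$.*
3. *For every $d$, there is an identifiable analytic $d$-parameter family with positive definite Fisher information, and a member $\Pi$, whose negative log-likelihood satisfies $\dim(L,\{\Pi\})=d_*$.*

For maximum likelihood in regular $d$-parameter models, the worst-case latent dimension is therefore $d^2/2+\Theta(d)$. It does not depend on the sample space, the conditioning, or the number of spurious minima.

The next result allows infinite-dimensional models.

**Theorem 6 (Models Closed Under Mixtures).** *Every convex set $\mathcal P$ of $\kappa$-regular laws satisfies*
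$$\dim(L,\mathcal P)\le C\,d^{10}\log^5\kappa .$$
*For every $d$ and every $\kappa\ge C$, some such pair $(L,\mathcal P)$ has $\dim(L,\mathcal P)\ge c\log\kappa/\log\log\kappa$.*

Convexity is assumed only of the set of laws, and it cannot be dropped.

**Theorem 7 (Unrestricted Models).** *Let $\mathcal P$ be the set of all $\kappa$-regular laws. Then $\dim(L,\mathcal P)\le(C\kappa)^{3d/2}$. For every $d$ and every $\kappa\ge C$, some loss has $\dim(L,\mathcal P)\ge(\kappa/C)^{d/3}$.*

**4.2 Correlated Data Streams** Let $f$ be a strong representation on an open set containing $\Pi$, and choose $\gamma>0$ with $\gamma\nabla^2f\preceq I$. Split the stream into consecutive blocks $\Omega_t$ of size $t^2$, and write $f(x;\Omega_t)$ for the block average. With $n=\sum_{t\le T}t^2$, set
$$x_t=x_{t-1}-\gamma\nabla f(x_{t-1};\Omega_t),\qquad \hat\theta_T=\psi\Big(\frac1n\sum_{t=1}^Tt^2x_{t-1}\Big).$$

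**Theorem 8 (Asymptotic Normality).** *Let $(\omega_s)$ be stationary, with marginal $\Pi$ and summable strong mixing coefficients. Almost surely, for all large samples, the M-estimator equals the first $d$ coordinates of the empirical minimizer of $f$. Moreover, for every $x_0$,*
$$\sqrt n\,(\hat\theta_T-\theta_\Pi)\xrightarrow{d}\mathcal N(0,H^{-1}VH^{-1}),$$
*where $H=\nabla^2\ell_\Pi(\theta_\Pi)$ and $V$ is the long-run covariance of $\nabla L(\theta_\Pi;\omega_s)$.*

This covers the $\phi$-mixing streams of [2]. Together with Theorems 5–7, it gives streaming inference with no latent structure assumed.

## 5. Examples

**Likelihoods with unbounded data:** Suppose the derivatives of $L(\cdot;\omega)$ are bounded by an integrable envelope $E(\omega)\ge1$. Apply Theorems 5–7 to $L/E$ and the laws proportional to $E\,d\Pi$, and multiply the resulting $f$ by $E$. This preserves all minimizers.

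Take, for instance, a Gaussian mixture on a compact parameter set where it is identifiable with nonsingular information, and let the truth range over a compact interior subset. Then a single convex M-estimator of dimension $(d^2+7d+2)/2$ almost surely returns the global maximum likelihood estimator for all large samples.

**Fréchet means:** Take the squared distance on a Hadamard manifold in normal coordinates, with data in a compact geodesic ball interior to $\Theta$. All laws are then regular with a common $\kappa$. Theorem 6 gives a Euclidean convex loss that returns the Fréchet mean of every data set.

## 6. Conclusion

The price of latent convexity is quadratic in $d$ for regular likelihoods, polynomial in $d$ and $\log\kappa$ for models closed under mixtures, and exponential in general.

These results concern dimension. The constructions may take exponential time to evaluate, and we do not bound their strong convexity modulus. The exponents in Theorem 6 do not match, and its lower bound uses a proper convex subset of the laws.

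## Appendix A. Background

**Lemma A.1.** *The regular laws form an open set. On it, $\theta_\Pi$ and $\nabla^2\ell_\Pi(\theta_\Pi)$ are continuous, and $\kappa$ can be chosen locally constant. The minimizer of a tame risk is continuous in $\Pi$.*

**Proof** The value, gradient and Hessian of $\ell_\Pi$ are continuous in $\Pi$ at each point, and uniformly Lipschitz in $\theta$. Hence $\Pi\mapsto\ell_\Pi$ is continuous into $C^2$ of the unit ball. A small $C^2$ perturbation preserves a positive lower bound on the Hessian near $\theta_\Pi$ and a positive gap in value elsewhere. This gives the first two claims. For tame $A$, the minimizers satisfy $|y_{\Pi'}-y_\Pi|\le|\nabla A_{\Pi'}(y_\Pi)|/\lambda$. ■

An *$s$-colored partition of mesh $\eta$* on a compact set is a finite continuous partition of unity with two properties. Its closed supports have diameter at most $\eta$. They can be given $s$ colors so that supports of the same color are disjoint.

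Every compact subset of $\mathbb R^k$ has a $(k+1)$-colored partition of any mesh. Indeed, take one subordinate to the open vertex stars in the barycentric subdivision of a fine triangulation.

The next lemma replaces dimension by entropy. Its argument comes from [3].

**Lemma A.2.** *If a compact $X\subset\mathbb R^N$ is covered by $n\ge2$ balls of radius $\epsilon$, it has an $O(\log n)$-colored partition of mesh $8\epsilon$.*

**Proof** By the Johnson–Lindenstrauss lemma [11], the centers map into $\mathbb R^{O(\log n)}$ with all distances multiplied by factors in $[1/2,1]$. Kirszbraun's theorem extends this to a $1$-Lipschitz map $\Phi$ on $\mathbb R^N$. On $X$ we have $|x-x'|\le2|\Phi x-\Phi x'|+6\epsilon$. Pull back a colored partition of mesh $\epsilon$ on $\Phi(X)$. ■

Finally, fix a smooth radial cutoff $\zeta$ with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Its first two derivatives are bounded by an absolute constant $C_0\ge1$. We take $c_0=1/(32C_0)$.

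## Appendix B. Proofs of the upper bounds

The argument has three steps.

1. Lemmas B.1 and B.2 simulate a continuous scheme by one tame loss.
2. Section B.2 appends the loss (2), which makes the pilot exact.
3. Sections B.3 and B.4 construct the schemes.

### B.1. Stacking convex losses

**Lemma B.1.** *Let $A(y;\omega)$ be tame, with risk minimizer $y_\Pi$. Let*
$$B(y,u;\omega)=Q(u)+\langle b(y;\omega),u\rangle+e(y,u;\omega),$$
*where $Q$ is a positive definite quadratic form, $b$ and $e$ are bounded-smooth, and $\nabla_u^2B\succeq\lambda I$ with $\lambda>0$. For every $\delta>0$ there is a tame loss whose minimizer $(y,u)$ satisfies, for every $\Pi$,*
$$|y-y_\Pi|\le\delta,\qquad u=\arg\min B_\Pi(y,\cdot).$$

**Proof** Since $\nabla_uB(y,0;\omega)$ is bounded, all minimizers of $B_\Pi(y,\cdot)$ lie in one ball. Replace $\langle b,u\rangle$ by $\zeta(u/R)\langle b,u\rangle$, and call the result $\tilde B$. The $u$-Hessian changes by $O(1/R)$. For large $R$, therefore, $\nabla_u^2\tilde B\succeq\lambda I/2$ and the partial minimizers are unchanged. Also, $\tilde B-Q$ is bounded-smooth.

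Let $\lambda_A$ be the strong convexity modulus of $A$. The Hessian of $A+\epsilon\tilde B$ in direction $(\dot y,\dot u)$ is at least
$$(\lambda_A-C'\epsilon)|\dot y|^2-2C'\epsilon|\dot y||\dot u|+\tfrac12\epsilon\lambda|\dot u|^2,$$
with $C'$ independent of $\epsilon$. This is positive definite for small $\epsilon$, so the sum is tame. At its minimizer, $u$ minimizes $\tilde B_\Pi(y,\cdot)$ and $|\nabla A_\Pi(y)|\le C'\epsilon$. Hence $|y-y_\Pi|\le C'\epsilon/\lambda_A$. ■

The lemma also applies when there is no $y$ variable.

**Lemma B.2.** *For a continuous scheme of size $q$ and any $\delta>0$, there is a tame loss on $\mathbb R^q$ whose minimizer is within $\delta$ of $(y_1,\dots,y_K)$ for every $\Pi$.*

**Proof** We use induction on $K$. As $\Pi$ varies, the answers stay in a compact set. On a neighborhood of that set, approximate $h_K$ uniformly by a bounded-smooth $\tilde h_K$. Apply Lemma B.1 to the loss for the first $K-1$ rounds, with $B=\frac12|u|^2-\langle\tilde h_K(y;\omega),u\rangle$. Then $u=\int\tilde h_K(y;\omega)\,d\Pi$. By uniform continuity of $h_K$, the error can be made arbitrarily small, uniformly in $\Pi$. ■

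### B.2. Proof of Proposition 4

Put $\mu=1/\kappa$ and $\Psi(v,Z)=\frac12\|Z+\frac12vv^T\|_F^2$. Its Hessian in direction $(w,D)$ is
$$\|D+\tfrac12(vw^T+wv^T)\|_F^2+w^T(Z+\tfrac12vv^T)w .$$
So $\Psi_0=\Psi-\frac\mu8|v|^2$ has positive definite Hessian on the compact convex set
$$\mathcal K=\{|v|\le1,\ \tfrac\mu2I\preceq Z\preceq2I\},$$
and hence on the closure of a bounded open set $O\supset\mathcal K$.

*Extension (compare [20]).* Choose finitely many closed balls $B(b_i,R_i)\supset\mathcal K$ whose intersection lies in $O$. Let $g$ be smooth and convex, zero on $(-\infty,0]$, affine on $[1,\infty)$, with $g'>0$ on $(0,\infty)$. Then
$$W(u)=\sum_ig(|u-b_i|^2-R_i^2)$$
is convex, vanishes on $\mathcal K$, and has uniformly positive definite Hessian outside $O$.

Let $\xi$ be smooth, compactly supported and equal to $1$ on $O$. For large $t$, the function $\Psi_1=\xi\Psi_0+tW$ is strongly convex. It equals $\Psi_0$ on $\mathcal K$ and is a quadratic polynomial outside a compact set.

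*The last layer.* Define
$$F(c,v,Z;\omega)=\Psi_1(v,Z)+\tfrac\mu8|v|^2+\langle\nabla L(c;\omega),v\rangle-\langle\nabla^2L(c;\omega),Z\rangle+\zeta(v/r)\varrho(c,v;\omega).$$
We have $|\varrho|\le|v|^3/6$, $|\nabla_v\varrho|\le|v|^2/2$ and $\|\nabla_v^2\varrho\|\le|v|$. The $v$-Hessian of the last term thus has norm at most $8C_0r=\mu/4$. So $F$ is strongly convex in $(v,Z)$, uniformly in $c$ and $\omega$. On $\mathcal K\cap\{|v|\le r\}$ it equals (2).

*Exactness.* Apply Lemma B.2 and smooth the output map. This gives a tame $A$ and a bounded-smooth map $c(\cdot)$ with $|c(y_\Pi)-\theta_\Pi|<r/2$ on $\mathcal P$. Let $\mathcal U$ consist of the regular laws that satisfy this inequality and $\nabla^2\ell_\Pi(\theta_\Pi)\succ\frac34\mu I$. By Lemma A.1 it is open, and it contains $\mathcal P$.

Apply Lemma B.1 with $u=(\theta,Z)$ and $B=F(c(y),\theta-c(y),Z;\omega)$, which has the required form. For small $\delta$ and all $\Pi\in\mathcal U$, the minimizer satisfies $|c(y)-\theta_\Pi|<r$. Writing $c=c(y)$, put
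$$v^*=\theta_\Pi-c,\qquad Z^*=\nabla^2\ell_\Pi(c)-\tfrac12v^*v^{*T}.$$
The eigenvalues of $Z^*$ are at most $1$ and exceed $\frac34\mu-r-r^2/2>\mu/2$. So $F$ agrees with (2) near $(v^*,Z^*)$.

By (1), this point is stationary for $F_\Pi(c,\cdot,\cdot)$, and hence is its minimizer. Thus $\theta=\theta_\Pi$. List the $\theta$ coordinates first. ■

### B.3. Upper bounds in Theorems 5 and 7

For one law, use the scheme of size zero that outputs $\theta_\Pi$.

For all $\kappa$-regular laws, take a $\delta$-net $\theta_1,\dots,\theta_N$ of $\Theta$, with $\delta=r/(4\sqrt{2\kappa})$ and $N\le(3/\delta)^d$. Query $t(\Pi)=(\ell_\Pi(\theta_i))_i$. Output the average $\bar c(t)$ of the $\theta_i$, with weights proportional to $(\min_jt_j+\delta^2/2-t_i)_+$.

Since $\min_jt_j\le\ell_\Pi(\theta_\Pi)+\delta^2/2$, every point of positive weight lies within $\sqrt{2\kappa}\,\delta=r/4$ of $\theta_\Pi$. Proposition 4 gives the upper bound in Theorem 7.

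For a $p$-parameter family, Lemma A.1 and compactness give a common $\kappa$. We compress $X=t(\mathcal P)$ by a generic projection, as in [18]. Let $G$ be a $(2p+1)\times N$ standard Gaussian matrix.

The set $X-X$ is covered by $O(\eta^{-2p})$ balls of radius $\eta$. Fix $a,b>0$ and let $\eta<a/2$. If $\|G\|\le b$ and $Gz=0$ for some $z\in X-X$ with $|z|\ge a$, then some center $z'$ with $|z'|\ge a/2$ has $|Gz'|\le b\eta$. This has probability $O(\eta^{-2p}\eta^{2p+1})$, which tends to zero with $\eta$.

So $G$ is almost surely injective on the compact set $X$. Query $Gt(\Pi)$, and use as output a continuous extension of $\bar c\circ(G|_X)^{-1}$. ■

### B.4. Upper bound in Theorem 6

Let $\mathcal P$ be convex, and put $\Theta_0=\{\theta_\Pi:\Pi\in\mathcal P\}$. We first rule out spurious stationary points inside $\Theta_0$.

**Lemma B.3.** *If $\theta\in\Theta_0$, $\Pi\in\mathcal P$ and $|\nabla\ell_\Pi(\theta)|\le a<1/(2\kappa^2)$, then $|\theta-\theta_\Pi|\le2\kappa a$.*

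**Proof** Choose $\Pi_0\in\mathcal P$ with minimizer $\theta$. Put $\Pi_s=(1-s)\Pi_0+s\Pi$ and $\Delta_s=|\theta_{\Pi_s}-\theta|$. Whenever $\Delta_s\le1/\kappa$, Taylor's theorem gives
$$a\ge|\nabla\ell_{\Pi_s}(\theta)|\ge\Delta_s/\kappa-\Delta_s^2/2\ge\Delta_s/(2\kappa).$$
So the continuous function $\Delta_s$ starts at zero and avoids the nonempty interval $(2\kappa a,1/\kappa]$. ■

Set $\eta=r/(320\kappa^2)$. Take an $\eta$-net $\theta_1,\dots,\theta_N\in\Theta_0$ of $\Theta_0$, with $N\le(3/\eta)^d$. The convex cells
$$\mathcal P_i=\{\Pi\in\mathcal P:|\nabla\ell_\Pi(\theta_i)|\le\eta\}$$
cover $\mathcal P$. The cells compatible with gradient $g$ at $\theta_j$ are indexed by
$$H(j,g)=\{i:\ |\nabla\ell_\Pi(\theta_j)-g|<\eta\text{ for some }\Pi\in\mathcal P_i\}.$$

The following is an analogue of the centerpoint theorem. Rusciano [16] gave a version for geodesic convexity.

**Lemma B.4 (Center).** *For every probability vector $\nu$ on $\{1,\dots,N\}$ there is a $j$ such that $\nu(H(j,g))\le d/(d+1)$ whenever $|g|\ge19\kappa\eta$.*

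**Proof** Suppose not. Then every $j$ has a vector $g_j$, with $|g_j|\ge19\kappa\eta$, such that $H_j=H(j,g_j)$ has mass greater than $d/(d+1)$. Any $d+1$ of these sets intersect. For $i\in H_j$, fix $\Pi_{ij}\in\mathcal P_i$ with $|\nabla\ell_{\Pi_{ij}}(\theta_j)-g_j|<\eta$.

Take a $(d+1)$-colored partition $(\lambda_a)$ of mesh $\eta$ on the closure of $\Theta_0$, with closed supports $S_a$. Choose $j(a)$ so that $S_a$ lies within $2\eta$ of $\theta_{j(a)}$. Let $E_i$ be the union of those $S_a$ for which $i\notin H_{j(a)}$.

Each point lies in at most $d+1$ supports, so it lies outside some $E_i$. Hence there is a continuous partition of unity $(w_i)$ with $w_i=0$ on $E_i$. The law
$$\Pi(\theta)=\sum_{i,a}w_i(\theta)\lambda_a(\theta)\,\Pi_{i,j(a)}$$
is then well defined.

Given mixture weights on the $\Pi_{ij}$, take the minimizer $\theta$ of that mixture and return the weights of $\Pi(\theta)$. This is a continuous self-map of a simplex. Brouwer's theorem gives $\theta\in\Theta_0$ with $\theta=\theta_{\Pi(\theta)}$.

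For each $i$ with $w_i(\theta)>0$, the law $\Pi_i'=\sum_a\lambda_a(\theta)\Pi_{i,j(a)}$ belongs to $\mathcal P_i$. Its gradient at $\theta$ is within $3\eta$ of $\sum_a\lambda_a(\theta)g_{j(a)}$, a vector independent of $i$. These gradients average to zero, so each has norm at most $6\eta$.

Applying Lemma B.3 to $\Pi_i'$ at $\theta$ and at $\theta_i$ gives $|\theta-\theta_i|\le14\kappa\eta$. For $j=j(a)$ with $\lambda_a(\theta)>0$, we obtain
$$|g_j|\le\eta+|\nabla\ell_{\Pi_{ij}}(\theta_i)|+|\theta_i-\theta_j|\le18\kappa\eta,$$
a contradiction. ■

One gradient query therefore eliminates a $1/(d+1)$ fraction of the cells, unless it already locates $\theta_\Pi$. However, the center need not depend continuously on $\nu$. We will query several centers at once, and bound their number by the entropy of the reachable weights.

*The reachable weights.* Put
$$K=\lceil16(d+1)\log(2N)\rceil,\qquad \epsilon=\frac1{16\sqrt{d+1}},\qquad \tau=20\kappa\eta.$$
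Let $\mathcal G$ be an $\eta/2$-net of the unit ball, with at most $(6/\eta)^d$ points. Choose continuous functions $\pi_g\ge0$, for $g\in\mathcal G$, that vanish at distance $\eta$ or more from $g$. Their sum should be at most $1$ everywhere and equal to $1$ on the unit ball.

Let $\mathcal E\subset\{0,1\}^N$ consist of zero and the indicators of $H(j,g)^c$, for $j\le N$ and $g\in\mathcal G$. Let $\nu(u)$ be the probability vector proportional to $(e^{-u_i})_i$, and put
$$X=\{\sqrt{\nu(u)}:\ u\in K\operatorname{conv}\mathcal E\}\subset\mathbb R^N .$$

We cover $X$ by Maurey's sampling argument. By Hoeffding's inequality, every point of $\operatorname{conv}\mathcal E$ is within $\epsilon/(2K)$, in sup norm, of an average of $k_0=O(K^2\epsilon^{-2}\log(2N))$ elements of $\mathcal E$. The corresponding probabilities differ by factors of at most $e^{\epsilon}$. So their square-root vectors are within Euclidean distance $\epsilon$.

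Lemma A.2 now gives an $s$-colored partition $(\lambda_a)$ of $X$ of mesh $8\epsilon$, with
$$s=O\big(k_0\log(2|\mathcal E|)\big)=O(d^7\log^4\kappa).$$
For each $a$, pick $\sqrt{\nu_a}$ in its support, and let $j(a)$ be a center for $\nu_a$. For every index set $I$, we have $|\sqrt{\nu(I)}-\sqrt{\nu_a(I)}|\le|\sqrt\nu-\sqrt{\nu_a}|$. Hence
$$\nu\big(H(j(a),g)^c\big)\ge\frac1{4(d+1)}\quad\text{if }\lambda_a(\sqrt\nu)>0\text{ and }|g|\ge19\kappa\eta.\tag{B.1}$$

*The scheme.* Start with $u=0$ and repeat the following $K$ times, writing $\lambda_a=\lambda_a(\sqrt{\nu(u)})$.

1. For each color, query the expectation of $\sum_a\lambda_a\nabla L(\theta_{j(a)};\omega)$, summed over that color.
2. At most one $a$ of each color has $\lambda_a>0$. Divide the answer by $\lambda_a$ to obtain $g_a=\nabla\ell_\Pi(\theta_{j(a)})$.
3. Add to $u$ the vector $e=\sum_a\lambda_a\sum_{g\in\mathcal G}\pi_g(g_a)\mathbf 1_{H(j(a),g)^c}\in\operatorname{conv}\mathcal E$.
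4. Record the point $\theta_{j(a)}$ with weight $\lambda_a(2\tau-|g_a|)_+$.

Output the weighted sum of the recorded points, divided by the larger of $\tau/2$ and their total weight.

Every term involving $g_a$ is $\lambda_a$ times a bounded continuous function of $g_a$. It therefore extends continuously by zero to $\lambda_a=0$, for arbitrary answers. So this is a continuous scheme, of size $Ksd=O(d^{10}\log^5\kappa)$.

*Accuracy.* If $\Pi\in\mathcal P_i$, then $u_i$ stays zero. Thus $W=\sum_ie^{-u_i}$ starts at $N$ and never falls below $1$.

Suppose that in some round the queries with $|g_a|\ge\tau$ carry at least half of the mass $\sum_a\lambda_a$. By (B.1) and the bound $e^{-x}\le1-x/2$ on $[0,1]$, that round multiplies $W$ by at most $1-1/(16(d+1))$. By the choice of $K$, this cannot happen in every round.

So in some round the queries with $|g_a|<\tau$ carry more than half of the mass, and the total recorded weight is at least $\tau/2$. The output is thus an average of points of $\Theta_0$ whose gradients have norm below $2\tau<1/(2\kappa^2)$. By Lemma B.3 it lies within $4\kappa\tau=r/4$ of $\theta_\Pi$. Proposition 4 completes the proof. ■

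## Appendix C. Proofs of the lower bounds

All sample spaces here are finite. Each loss is tacitly cut off outside $\Theta$, the unit ball, and rescaled to meet our assumptions.

We use the observation behind [8, 15]. If $x$ minimizes $f_\Pi$, there are subgradients $g_\omega\in\partial f(x;\omega)$ with $\mathbb E_\Pi g_\omega=0$, and
$$x\text{ minimizes }f_{\Pi'}\text{ for every law with }\mathbb E_{\Pi'}g_\omega=0.\tag{C.1}$$
This holds even for laws outside the model. The first two proofs follow these affine sets far beyond it.

### C.1. Proof of Theorem 5(3)

A representation with fewer than $d_*$ coordinates would force a family of lines through the focal set of a curved exponential family [5]. We show that this set has too little volume to hold them.

*The family.* Let $E=\mathbb R^d\times\mathrm{Sym}_d$, which has dimension $d_*$, and put $R=4\sqrt d$. Let $z_\omega=(a_\omega,S_\omega)$ be the vertices of a regular simplex in $E$, centered at $0$, with inradius $2R$. Identify a law with its mean $z=(a,S)$. If $|z|\le R$, each probability is between $1/2$ and $3/2$ times its uniform value. Set
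$$L(\theta;\omega)=\tau\langle a_\omega,\theta\rangle+\tfrac12\theta^TS_\omega\theta+\Lambda(\theta),$$
where $\Lambda$ makes $\sum_\omega e^{-L}=1$. The uniform law has isotropic covariance, so we can choose $\tau>0$ with $\nabla^2\Lambda(0)=I$.

The $z_\omega$ affinely span $E$, and $\theta\mapsto(\tau\theta,\theta\theta^T/2)$ is an injective immersion. So the family is identifiable with positive definite information. Its member at $\theta=0$ is the uniform law $z=0$, which is regular.

Suppose $f$ is a representation on a ball $U$ about $0$, with $m<d_*$. Adding dummy coordinates, assume $m=d_*-1$. Shrink $U$ so that, on it,
$$|z|\le1,\qquad|\theta_z|\le\tau,\qquad \tfrac12I\preceq S+\nabla^2\Lambda(\theta_z)\preceq\tfrac32I.$$

*The focal set.* For $0<\eta<1/2$, let $Z_\eta$ be the compact set of $z$ with $|z|\le R$ for which some $\theta\in\Theta$ satisfies
$$\tau a+S\theta+\nabla\Lambda(\theta)=0,\qquad0\le\lambda_{\min}(S+\nabla^2\Lambda(\theta))\le\eta .$$
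The admissible pairs $(\theta,S)$ have measure $O(\eta)$, as one sees by shifting $S$ along $I$. On them, the map $(\theta,S)\mapsto(a,S)$ has Jacobian $\tau^{-d}|\det(S+\nabla^2\Lambda)|=O(\eta)$. Hence $Z_\eta$ has an open neighborhood $Z'_\eta$ of volume $O(\eta^2)$.

Put $T_z=\{(a',S'):\tau a'+S'\theta_z=0\}$. For $z\in U$, a unit vector $D=(a',S')\in T_z$ has $\|S'\|_F\ge1/\sqrt2$. So $S'$ has an eigenvalue of magnitude at least $1/\sqrt{2d}$.

Along $z+tD$, the point $\theta_z$ stays stationary. Its least Hessian eigenvalue is $1$-Lipschitz in $t$, starts at $1/2$ or more, and reaches zero for some $|t|\le3\sqrt d$. Therefore
$$\text{the segment }\{z+tD:|t|\le3\sqrt d\}\text{ meets }Z_\eta\text{ in length at least }\eta.\tag{C.2}$$

*Smoothing.* For a sequence $\epsilon\to0$, form $f^\epsilon$ by mollifying $f$ and adding $\epsilon|x|^2+\langle b_\omega,x\rangle$. Take the mollification radius and the $b_\omega$ so small that $|f^\epsilon-f-\epsilon|x|^2|\le\epsilon^2$ on $|x|\le1/\epsilon$. The minimizer $x^\epsilon(z)$ is smooth on the open simplex, with derivative
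$$-\big(\nabla^2f_z^\epsilon(x)\big)^{-1}G(x),\qquad x=x^\epsilon(z).$$
Here $G(x):E\to\mathbb R^m$ is the linear part of $z\mapsto\nabla f_z^\epsilon(x)$.

We can choose $b$ so that $G(x^\epsilon(z))$ is onto for almost every $z$. Indeed, for fixed $z$, the point $x^\epsilon(z)$ depends only on $\mathbb E_zb_\omega$. With that value fixed, the linear part of $z'\mapsto\mathbb E_{z'}b_\omega$ is free, and almost every choice makes $G$ onto. Now apply Fubini's theorem.

For such $z$, the fiber of $x^\epsilon$ is a full chord of the simplex. Call its unit direction $D^\epsilon(z)$.

Fix such a $z\in U$ and a minimizer $x^*$ of $f_z$. For small $\epsilon$, the values of $f_z^\epsilon$ on the sphere of radius $|x^*|+1$ exceed $f_z^\epsilon(x^*)$. So $x^\epsilon(z)$ stays bounded. For any limit point $(x,D)$ of $(x^\epsilon(z),D^\epsilon(z))$, the point $x$ minimizes $f_{z+tD}$ for all small $|t|$. Hence $\theta_{z+tD}=\theta_z$, which gives $D\in T_z$. Thus $\operatorname{dist}(D^\epsilon(z),T_z)\to0$ almost everywhere on $U$.

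Fix $\eta$. By (C.2), for small $\epsilon$ there is a compact $U'\subset U$, of at least half its volume, on which $G$ is onto and whose chords all meet $Z'_\eta\cap\{|z|\le R\}$ in length at least $\eta$.

*Comparing volumes.* The coarea Jacobian of $x^\epsilon$ is $J=\sqrt{\det GG^T}/\det\nabla^2f^\epsilon_z(x)$. Put $w(x)=\det\nabla^2f^\epsilon_0(x)/\sqrt{\det GG^T}$. Every sample Hessian is positive definite, so on $|z|\le R$,
$$2^{-m}w(x)\le1/J\le(3/2)^mw(x).$$
With $X=x^\epsilon(U')$, the coarea formula gives
$$\operatorname{vol}U'\le2R(3/2)^m\int_Xw,\qquad \operatorname{vol}Z'_\eta\ge\eta\,2^{-m}\int_Xw .$$
Hence $\eta\operatorname{vol}U\le4R\,3^m\operatorname{vol}Z_\eta'=O(\eta^2)$, which fails for small $\eta$. ■

### C.2. Lower bound in Theorem 6

For each $m\ge1$ we build a convex model with $\kappa\le(2m)^{Cm}$ that has no representation of dimension $m$. Take $d=1$. For larger $d$, add half the squares of the other coordinates to the loss.

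*The model.* Set
$$K=2m+2,\quad \rho=\frac1{4K},\quad c_1=\frac1{9m\sqrt K},\quad\gamma=\frac{c_1\rho}{100},\quad\delta_k=\gamma^k,\quad b_k=\frac{\delta_k}{2\pi m\sqrt{mK}}.$$
Let the curve $\Gamma(t)$ have coordinates $b_k\cos(2\pi jt/\delta_k)$ and $b_k\sin(2\pi jt/\delta_k)$, for $1\le j\le m$ and $1\le k\le K$. Add one constant coordinate so that $|\Gamma|=1$. Then $|\Gamma'|\le1$.

On any interval of length $\delta_k$, block $k$ has second-moment matrix $\frac12b_k^2I_{2m}$. Its mean squared distance from an $m$-dimensional subspace is thus at least $mb_k^2/2$. So for every subspace $W$ with $\dim W\le m$,
$$\text{every interval of length }\delta_k\text{ contains a }t\text{ with }\operatorname{dist}(\Gamma(t),W)\ge c_1\delta_k.\tag{C.3}$$

Let $z_\omega$ be the vertices of a centered regular simplex in $\mathbb R^{2mK+1}$ with inradius $R+1$, and identify laws with their means $z$. Put
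$$L(\theta;\omega)=\tfrac12\theta^2-\int_0^\theta\langle z_\omega,\Gamma(t)\rangle\,dt,\qquad\mathcal P=\{|z|\le1/2\}.$$
On $\mathcal P$ we have $\ell_z''\in[1/2,3/2]$ and $|\theta_z|\le1/2$. We will take $R=(2m)^{O(m)}$. After rescaling, the model is then $\kappa$-regular with $\kappa=(2m)^{O(m)}$.

*Consequences of a representation.* Suppose $f$ is one, of dimension $m$. The function $\Phi(z)=-\inf_xf_z(x)$ is convex on the simplex and finite on $\mathcal P$. For interior points $z,z'$ of $\mathcal P$, with $p\in\partial\Phi(z)$ and $p'\in\partial\Phi(z')$, we claim that
$$\langle p'-p,z'-z\rangle>0\quad\text{if }\theta_z\ne\theta_{z'},\tag{C.4}$$
$$\operatorname{dist}(p'-p,W_z)\le|p'-p|/R,\tag{C.5}$$
where $W_z$ depends only on $z$ and has dimension at most $m$.

If the product in (C.4) vanishes, $\Phi$ is affine on the segment. A latent minimizer at the midpoint is then a minimizer at both ends, so $\theta_z=\theta_{z'}$.

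For (C.5), observation (C.1) gives $W_z$ such that $\Phi$ is affine on the disc of radius $R$ about $z$ in $z+W_z^\perp$. Then $p$ is a subgradient throughout that disc. Monotonicity gives $\langle p'-p,z'-z-RD\rangle\ge0$ for each unit $D\perp W_z$, and $|z'-z|\le1$.

*A path through the scales.* Start with $z_0=0$, $t_0=0$ and $p_0\in\partial\Phi(0)$. For $k=1,\dots,K$, we define $t_k$, $z_k$, $p_k$ and a vector $v_k$.

Choose $t_k$ with $(-1)^k(t_k-t_{k-1})\in[\delta_k,2\delta_k]$. For odd $k$, use (C.3) to arrange that
$$\operatorname{dist}\big(\Gamma(t_k),\operatorname{span}\{v_2,v_4,\dots,v_{k-1}\}\big)\ge c_1\delta_k.\tag{C.6}$$
The number $\Delta_k=\ell'_{z_{k-1}}(t_k)=t_k-\langle z_{k-1},\Gamma(t_k)\rangle$ has sign $(-1)^k$, and $|\Delta_k|\le3\delta_k<\rho$. Let $z_k$ minimize $\Phi-\langle p_{k-1},\cdot\rangle$ subject to
$$\langle z,\Gamma(t_k)\rangle=t_k,\qquad|z-z_{k-1}|\le\rho.$$
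Then $\theta_{z_k}=t_k$ and $|z_k|\le1/4$. Slater's condition holds, so some $p_k\in\partial\Phi(z_k)$ satisfies
$$p_k-p_{k-1}=\alpha_k\Gamma(t_k)-\beta_k(z_k-z_{k-1}),$$
where $\beta_k\ge0$, and $\beta_k=0$ unless the ball constraint is active.

By (C.4), $\alpha_k\Delta_k>\beta_k\rho^2$. Hence $\alpha_k$ has sign $(-1)^k$, and $v_k=(p_k-p_{k-1})/\alpha_k$ satisfies
$$|v_k-\Gamma(t_k)|\le3\delta_k/\rho,\qquad|v_k|\le2.\tag{C.7}$$

*The vectors lie near one subspace.* Put $w=z_{k+1}-z_{k-1}$, so that $|w|\le2\rho$. Monotonicity gives
$$\alpha_{k+1}\langle v_{k+1},w\rangle+\alpha_k\langle v_k,w\rangle\ge0.$$
Note that $\langle\Gamma(t),w\rangle=\ell'_{z_{k-1}}(t)-\ell'_{z_{k+1}}(t)$. With (C.7), this yields
$$(-1)^k\langle v_{k+1},w\rangle\ge\delta_k/4-6\delta_{k+1}\ge\delta_k/8,\qquad|\langle v_k,w\rangle|\le10\delta_k .$$
Thus $|\alpha_{k+1}|\le80|\alpha_k|$. Both $|p_K-p_k|$ and $|p_K-p_{k-1}|$ are therefore at most $2K\,80^K|\alpha_k|$. By (C.5),
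$$\operatorname{dist}(v_k,W_{z_K})\le4K\,80^K/R.$$

*The vectors span too many dimensions.* Put $v_0=0$ and $u_j=(v_{2j}-v_{2j-2})/\delta_{2j-2}$, for $j=1,\dots,m+1$. By (C.7), $|u_j|\le4/\rho$. By (C.6) and (C.7), $u_j$ has distance at least $c_1\gamma/2$ from the span of its predecessors.

The span of the $u_j$ thus has dimension $m+1$, so it contains a unit vector orthogonal to $W_{z_K}$. Expand the determinant of the $u_j$ along that direction and apply Hadamard's inequality:
$$(c_1\gamma/2)^{m+1}\le(m+1)(4/\rho)^m\cdot8K\,80^K\gamma^{-K}/R .$$
This fails for $R=(2m)^{Cm}$ with $C$ large. ■

### C.3. Lower bound in Theorem 7

Take $2\rho$-separated points $\theta_0,\dots,\theta_N$ in the ball of radius $1/2$, with $N+1\ge(4\rho)^{-d}$. Put $\beta_j(\theta)=(1-|\theta-\theta_j|^2/\rho^2)_+^6$. On $\Omega=\{\pm1\}^N$, define
$$L(\theta;\omega)=-c\rho^3\Big(0.7\,\beta_0(\theta)+\sum_{j\ge1}\omega_j\beta_j(\theta)\Big),$$
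where the small absolute constant $c$ ensures our normalization.

The uniform law has minimizer $\theta_0$. A law with $\mathbb E\omega_j\ge0.9$, and all other means at most $0.7$, has minimizer $\theta_j$. All these laws are $\kappa$-regular with $\kappa=C\rho^{-3}$.

Given a representation, take subgradients $g_\omega\in\mathbb R^m$ as in (C.1) at the uniform law. Let $W$ be the span of their coordinate functions and the constant function. Expectations below are under the uniform law.

Suppose $\operatorname{dist}_{L^1}(\omega_j,W)\ge0.9$ for some $j$. By duality there is $\varphi\perp W$ with $|\varphi|\le1$ and $\mathbb E[\varphi\omega_j]\ge0.9$. By Bessel's inequality, the law with density $1+\varphi$ has all other means below $0.7$. It therefore has minimizer $\theta_j$, yet by (C.1) it shares a latent minimizer with the uniform law. This is impossible.

So each $j$ has a $w_j\in W$ with $\mathbb E|\omega_j-w_j|<0.9$. Let $\bar w_j=\frac12\int_{-1}^1\operatorname{sgn}(w_j-t)\,dt$, which is $w_j$ clipped to $[-1,1]$. Since $|\omega_j-w_j|\ge1-\omega_j\bar w_j$, some $t_j$ satisfies $\mathbb E[\omega_j\operatorname{sgn}(w_j-t_j)]\ge0.1$. Here $\operatorname{sgn}0=1$.

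Assume $m+1\le N$. By Sauer's lemma for half-spaces, the vector $(\operatorname{sgn}(w_j-t_j))_j$ takes at most $M=(eN/(m+1))^{m+1}$ values. The expected maximum of $M$ Rademacher sums of length $N$ is at most $\sqrt{2N\log M}$. Hence $0.1N\le\sqrt{2N\log M}$, which forces $m+1\ge c'N$. This gives $m\ge(\kappa/C)^{d/3}$ for $\kappa\ge C$. ■

## Appendix D. Proof of asymptotic normality

We use two facts about bounded functions of a stationary sequence with summable strong mixing coefficients [10]. Their covariances are summable, so a centered average of $B$ terms has $L^2$ norm $O(B^{-1/2})$. Their normalized sums obey the central limit theorem with the long-run covariance.

**Proof of Theorem 8** A basic neighborhood of $\Pi$ involves finitely many bounded functions. By the ergodic theorem, the empirical law eventually stays in it, almost surely. This proves the first claim.

Let $x^*$ minimize $f_\Pi$, and put $G=\nabla^2f_\Pi(x^*)$, $\Delta_t=x_t-x^*$ and $\xi_t=\nabla f(x^*;\Omega_t)$. Every sample loss is strongly convex, so along every sample path,
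$$|\Delta_t|\le(1-\gamma\lambda)|\Delta_{t-1}|+\gamma|\xi_t| .$$
Since $\|\xi_t\|_{L^2}=O(1/t)$, we get $\|\Delta_t\|_{L^2}=O(1/t)$. Taylor's theorem gives
$$(\Delta_{t-1}-\Delta_t)/\gamma=\xi_t+G\Delta_{t-1}+R_t,$$
$$|R_t|\le\|\nabla^2f(x^*;\Omega_t)-G\|\,|\Delta_{t-1}|+C'|\Delta_{t-1}|^2.$$
By the Cauchy–Schwarz inequality, $\mathbb E|R_t|=O(t^{-2})$.

Multiply the identity by $t^2$ and sum over $t\le T$. Summation by parts shows that the left side has $L^1$ norm $O(T)$. Therefore
$$\sum_{t\le T}t^2\Delta_{t-1}=-G^{-1}\sum_{s\le n}\nabla f(x^*;\omega_s)+O_{L^1}(T),\qquad T=O(n^{1/3}).$$

For each $\omega$, the representation is exact at $\Pi+u(\delta_\omega-\Pi)$ for small $u\ge0$. Differentiating both minimizers at $u=0$ shows that the first $d$ coordinates of $G^{-1}\nabla f(x^*;\omega)$ equal $H^{-1}\nabla L(\theta_\Pi;\omega)$. Hence
$$\sqrt n\,(\hat\theta_T-\theta_\Pi)=-\frac1{\sqrt n}\sum_{s\le n}H^{-1}\nabla L(\theta_\Pi;\omega_s)+O_{L^1}(n^{-1/6}),$$
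and the central limit theorem completes the proof. ■
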